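# No Formula for tanh: Infinite Networks with Logistic-Type Activations Have No Closed-Form Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely wide neural networks are described by kernels, which are known explicitly for the erf, ReLU, ELU and GELU activations. For tanh, the sigmoid, Swish and softplus, no formula has been found, and it has not been known whether one exists. We prove that none does. Firstly, at every depth and for all weight and bias variances, neither the Gaussian process kernel nor the neural tangent kernel of these activations satisfies an algebraic differential equation in the input correlation. This excludes all finite expressions in elementary functions, normal distribution functions, hypergeometric functions and the like. Secondly, the one-layer kernel satisfies no algebraic partial differential equation in the norm and the correlation. It therefore has no formula even if arbitrary analytic functions of one variable are allowed. The same method shows that the logistic-normal integral and the edge of chaos of tanh networks have no closed form.

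## 1 Background — Kernels of infinite networks and their formulas

A random multi-layer perceptron becomes a Gaussian process (GP) as its width grows (Neal 1995; Lee et al. 2018). Its training by gradient flow is then governed by the neural tangent kernel (NTK) (Jacot et al. 2018). This section recalls both kernels and fixes the meaning of "closed form".

Let $\psi$ be a polynomially bounded activation, and let $(U,V)$ be centred Gaussian with variances $q$ and covariance $c$. The one-layer kernel is
$$K_\psi(q,c)=\mathbb E[\psi(U)\psi(V)].\tag{1}$$
It is real-analytic on $|c|<q$, and
$$\partial_cK_\psi=K_{\psi'}\tag{2}$$
(Price 1958; see Tsuchida et al. 2021, Theorem 6, for polynomially bounded $\psi$).

Take two inputs of norm $r>0$ whose angle has cosine $\rho$. Let the weight variance be $\sigma_w^2>0$ and the bias variance $\sigma_b^2\ge0$. The GP kernel $k^{(L)}(\rho)$ and the NTK $T^{(L)}(\rho)$ with $L$ hidden layers are given by
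$$\begin{aligned}
k^{(0)}=T^{(0)}&=\sigma_w^2r^2\rho+\sigma_b^2,\qquad q_l=k^{(l)}(1),\\
k^{(l+1)}&=\sigma_w^2K_\psi(q_l,k^{(l)})+\sigma_b^2,\\
T^{(l+1)}&=k^{(l+1)}+\sigma_w^2K_{\psi'}(q_l,k^{(l)})\,T^{(l)}.
\end{aligned}\tag{3}$$
For non-constant $\psi$, Cauchy–Schwarz gives $|k^{(l)}(\rho)|<q_l$ when $|\rho|<1$. Both kernels are therefore analytic on $(-1,1)$.

The integral (1) has been evaluated for erf (Williams 1997), ReLU (Cho and Saul 2009), and ELU and GELU (Tsuchida et al. 2021). Han et al. (2022) collect and extend such formulas. The most general positive result we know is due to Sakoda and Takayama (2024). If $\psi$ is *holonomic*, meaning that it solves a linear differential equation with polynomial coefficients, then its kernel solves a system of such equations. They note that the sigmoid is not holonomic. For tanh, the kernel is computed numerically, for instance from a two-dimensional table (Lee et al. 2018).

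An impossibility result is stronger when more formulas are admitted, so we use two generous definitions.

**Definition 1.** An analytic function of one or several variables has a *closed form* if it is *differentially algebraic* (DA). This means that the function and all its partial derivatives generate a field of finite transcendence degree over $\mathbb C$. In one variable, it is equivalent to $P(z,f,f',\dots,f^{(n)})=0$ for some non-zero polynomial $P$.

The DA functions include the elementary functions, multivariate normal distribution functions, Bessel and hypergeometric functions with fixed parameters, Lambert's $W$ and elliptic functions. The class is closed under arithmetic, composition and differentiation. In one variable it is also closed under inversion and indefinite integration (see Ostrowski 1920; Rubel 1989). It contains all the explicit kernels above, at every depth. It does not contain the Gamma function (Hölder 1887), which the next definition admits.

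**Definition 2.** A function has a *tabulated form* if, on some open set, it is a finite composition of DA functions of any number of variables and *arbitrary* analytic functions of one variable.

## 2 Contributions and motivation

We prove three things.

1. For tanh, the sigmoid, Swish and softplus, the GP kernel and the NTK have no closed form at any depth (Theorem 13). With one hidden layer, the GP kernel result holds for a general class of activations that also contains Mish (Theorem 5).
2. For this class, the partial derivatives of $K_\psi(q,c)$ satisfy no algebraic relation at all (Theorem 6). Consequently none of the five activations has a one-layer kernel in tabulated form (Corollary 7).
3. Several one-dimensional Gaussian averages used in learning theory have no closed form (§3.1).

### 2.1 Motivation for an impossibility theorem

The intractability of logistic functions under a Gaussian measure has shaped the subject. Exact calculations use erf in place of tanh (Saad and Solla 1995; Williams 1997), and Bayesian classifiers approximate the Gaussian average of the sigmoid (MacKay 1992). The intractability is routinely asserted (e.g. Bishop 2006, §4.5.2), but we know of no proof.

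Our results show that these substitutions were not due to a missed calculation. Differentiating under the integral sign in $\rho$ can never produce an algebraic differential equation for these kernels, linear or not. No system of polynomial ordinary differential equations generates them, and no finite tanh network represents them exactly.

### 2.2 Why standard arguments do not apply

Liouville's theory concerns antiderivatives, and says nothing about a definite integral as a function of its parameters. Failure to be holonomic is also insufficient, since tanh itself is elementary but not holonomic. Nor is a complex pole an obstruction, since the Gaussian average of $1/(1+u^2)$ can be written with erf. Our argument needs *infinitely many* poles.

## 3 Results for one hidden layer

Write $\operatorname{sig}(u)=1/(1+e^{-u})$, and let $Z\sim\mathcal N(0,1)$.

### 3.1 Warm-up — Gaussian averages in one dimension

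**Proposition 3.** Let $h$ be an even meromorphic function on $\mathbb C$ with infinitely many poles, all on $i\mathbb R\setminus\{0\}$. Suppose $|h(t)|\le Ce^{C|t|}$ for $|\arg t|\le3\pi/8$. Then $q\mapsto\mathbb E\,h(\sqrt qZ)$ has no closed form.

We prove this in §4.2.

**Example, variance maps.** For tanh, the sigmoid and Swish $u\operatorname{sig}(u)$, the even part of $\psi^2$ is respectively
$$\tanh^2t,\qquad \tfrac14\big(1+\tanh^2\tfrac t2\big),\qquad \tfrac{t^2}4\big(1+\tanh^2\tfrac t2\big).$$
So $K_\psi(q,q)$ has no closed form in any of the three cases.

**Example, the logistic-normal integral.** Let $\Lambda(\mu,q)=\mathbb E\operatorname{sig}(\mu+\sqrt qZ)$. For real $a$, a change of measure gives
$$\Lambda(aq,q)=e^{-a^2q/2}\,\mathbb E\,h(\sqrt qZ),\qquad h(t)=\frac{\cosh((a+\frac12)t)}{2\cosh(t/2)}.$$
The point $i\pi(2j+1)$ is a pole unless $(2a+1)(2j+1)$ is an odd integer. If this happens for two consecutive $j$, then $a\in\mathbb Z$, and in that case $h$ is a finite sum of exponentials. Hence $q\mapsto\Lambda(aq,q)$ has a closed form *exactly when* $a\in\mathbb Z$. In particular, $\Lambda$ has no closed form. Exact evaluation at such special points was studied by Pirjol (2013).

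**Example, two Gaussian classes.** Observe $\sqrt\gamma\,Y+Z$, where $Y$ is a uniform sign. The Bayes squared error for $Y$ is
$$1-\mathbb E\tanh(\gamma+\sqrt\gamma Z)=e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma Z),$$
which has no closed form. It is twice the derivative of the mutual information in $\gamma$ (Guo et al. 2005). So the mutual information and the Bayes cross-entropy have no closed form either.

**Example, the edge of chaos.** The critical curve of tanh networks (Poole et al. 2016) is parametrised by
$$X=\sigma_w^2=1/\mathbb E\operatorname{sech}^4(\sqrt qZ),\qquad Y=\sigma_b^2=q-X\,\mathbb E\tanh^2(\sqrt qZ).$$
Put $S(q)=\mathbb E\operatorname{sech}^2(\sqrt qZ)$. By Proposition 3, the functions $q,S,S',S'',\dots$ are algebraically independent. The heat equation and the identity $(\operatorname{sech}^2)''=4\operatorname{sech}^2-6\operatorname{sech}^4$ give
$$X=\frac3{2S-S'},\qquad \frac{dY}{dX}=\frac{1+S'X}{X'}-(1-S).$$
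The highest derivative of $S$ in $dY/dX$ is $S''$. Each further application of $d/dX=(1/X')\,d/dq$ raises this order by exactly one. The functions $d^nY/dX^n$, $n\ge1$, are therefore algebraically independent. So the critical bias variance has no closed form as a function of the weight variance.

### 3.2 General kernels of logistic type

**Definition 4.** An activation is of *logistic type* if it is real on $\mathbb R$ and extends to a meromorphic function on $\mathbb C$ such that:

- its poles are simple and are the points $a_j=u_0+i\alpha_j$ and $\bar a_j$, $j=1,2,\dots$, where $u_0\in\mathbb R$ and $0<\alpha_1<\alpha_2<\cdots$;
- it is polynomially bounded on the double sector $|\arg(\pm(u-u_0))|\le\theta$, for each $\theta<\pi/2$.

We write $r_j$ for the residue at $a_j$.

| Activation | $u_0$ | $\alpha_j$ | $r_j$ |
|---|---|---|---|
| tanh | $0$ | $(j-\frac12)\pi$ | $1$ |
| sigmoid | $0$ | $(2j-1)\pi$ | $1$ |
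| Swish | $0$ | $(2j-1)\pi$ | $i\alpha_j$ |

Mish, $u\,\frac{(1+e^u)^2-1}{(1+e^u)^2+1}$, is also of logistic type. Its poles solve $e^u=-1\pm i$, so $u_0=\frac12\log2$. Softplus, $\log(1+e^u)$, is not meromorphic, but its derivative is the sigmoid.

**Theorem 5.** Let $\psi$ be of logistic type or softplus. For every $q>0$, the function $c\mapsto K_\psi(q,c)$ has no closed form.

The proof is in §4.3. One might hope that naming a few new special functions would repair the situation. The next result, proved in Appendix D, shows that functions of one variable cannot do so.

**Theorem 6.** If $\psi$ is of logistic type, then the functions $\partial_q^i\partial_c^jK_\psi$, $i,j\ge0$, are algebraically independent over $\mathbb C(q,c)$.

**Corollary 7.** If $\psi$ is of logistic type or softplus, then $K_\psi$ has no tabulated form.

*Proof.* We use a counting argument that goes back to Hilbert and Ostrowski (1920). Suppose a tabulated form exists. Evaluate the partial derivatives of order at most $n$ of each constituent function at its arguments.

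A DA constituent contributes a set whose transcendence degree is bounded independently of $n$, because substitution preserves polynomial relations over $\mathbb C$. A constituent of one variable contributes $n+1$ functions. By the chain rule, the derivatives of $K_\psi$ of order at most $n$ then have transcendence degree $O(n)$.

By Theorem 6, together with (2) for softplus, this degree is at least $n(n+1)/2$. This is a contradiction for large $n$. ∎

## 4 Jump analysis

We continue the kernel analytically around the point $c=q$, from above and from below. The two continuations differ by a series of exponentially small terms, one for each pair of poles. If the kernel solved an algebraic differential equation, the terms with any given exponent would solve the linearised equation. There are too many exponents for this to be possible.

This principle comes from Écalle's (1981) alien calculus; see also Mitschi and Sauzin (2016). We construct the version we need from scratch.

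### 4.1 A general criterion

For $0<\delta<\pi/8$ and $R>0$, let
$$S_+=\{|z|>R,\ -\delta<\arg z<\pi+\delta\},\qquad S_0=\{|z|>R,\ |\arg z|<\delta\},$$
and let $S_-$ be the reflection of $S_+$ in the real axis. We may always decrease $\delta$ and increase $R$. Each estimate is asserted for some choice of the two.

A holomorphic function is *moderate* if it is $O(|z|^N)$ for some $N$. It is *small* if it is $O(e^{-a\operatorname{Re}z})$ on $S_0$ for some $a>0$. A *pair* $f=(f_+,f_-)$ consists of moderate functions on $S_+$ and $S_-$ whose difference on $S_0$ is small. Pairs form a ring, which is closed under differentiation by Cauchy's estimates.

A pair is *seamless* if its components agree on $S_0$. Examples are rational functions, and $\sqrt z$ continued from the positive axis.

We write $g\sim\sum_\omega c_\omega e^{-\omega z}$ if the exponents are positive, only finitely many lie below any bound, and
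$$g-\sum_{\omega\le A}c_\omega e^{-\omega z}=O(e^{-A\operatorname{Re}z})\quad\text{on }S_0,\text{ for every }A>0.$$

**Lemma 8.** A moderate function on $S_+$ or $S_-$ that is small vanishes identically.

*Proof.* By symmetry, consider $S_+$. Divide by a power of $z$ to obtain a bounded function $g$ on $\operatorname{Im}z\ge R+1$. A bounded holomorphic $g\not\equiv0$ on a closed half-plane satisfies $\int\log|g|\,(1+s^2)^{-1}ds>-\infty$, where $s$ parametrises the boundary line (Koosis 1988, Chapter III). The right end of our boundary lies in $S_0$, where $\log|g|\le-as+O(1)$. The integral therefore diverges, so $g\equiv0$. ∎

Two consequences will be used repeatedly.

- A pair vanishes as soon as one of its components does.
- Let $g_1,\dots,g_n$ be moderate on the same $S_\pm$, and let $\omega_1<\dots<\omega_n<A$. If $\sum_jg_je^{-\omega_jz}=O(e^{-A\operatorname{Re}z})$ on $S_0$, then every $g_j$ vanishes. Otherwise the first non-zero one would be small.

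**Lemma 9.** There is a ring $\mathcal R$ of pairs, closed under differentiation, and there are linear maps $\Delta_\omega$, $\omega>0$, each sending $f\in\mathcal R$ to a pair times $e^{-\omega z}$, such that:

(a) $\Delta_\omega(fg)=f\Delta_\omega g+g\Delta_\omega f$ and $\Delta_\omega(f')=(\Delta_\omega f)'$.

(b) If $f$ is a pair and $f_+-f_-\sim\sum c_\omega e^{-\omega z}$ with seamless $c_\omega$, then $f\in\mathcal R$ and $\Delta_\omega f=c_\omega e^{-\omega z}$. In particular, every $\Delta_\omega$ annihilates seamless pairs.

(c) If $f,w\in\mathcal R$ and $w_\pm=\lambda z+O(1)$ on $S_\pm$ with $\lambda>0$, then $f\circ w\in\mathcal R$ and
$$\Delta_\omega(f\circ w)=(f'\circ w)\,\Delta_\omega w+(\Delta_{\omega/\lambda}f)\circ w.$$

Appendix A contains the construction.

**Proposition 10.** If $f\in\mathcal R$ and $\Delta_\omega f\ne0$ for infinitely many $\omega$, then $f_+$ is not DA.

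*Proof.* Suppose that $P(z,Y_0,\dots,Y_n)\neq0$ vanishes at $Y_j=f_+^{(j)}$, and choose $P$ of least total degree in the $Y_j$. Put $A_j=(\partial P/\partial Y_j)(z,f,\dots,f^{(n)})$. By minimality, some $A_j$ has a non-zero $+$ component.

The pair $P(z,f,\dots,f^{(n)})$ vanishes. Applying $\Delta_\omega$ gives
$$\sum_{j=0}^nA_j\,(\Delta_\omega f)^{(j)}=0\qquad\text{for every }\omega.$$
This linear equation has at most $n$ independent solutions on $S_+$. By Lemma 8, any $n+1$ non-zero functions $(\Delta_\omega f)_+$ with distinct $\omega$ are independent. This is a contradiction. ∎

### 4.2 Jumps of Gaussian averages

The following classical residue calculation is carried out in Appendix B.

**Lemma 11.** Let $h$ be even and meromorphic, with poles only at points $\pm i\tau$, $\tau>0$. Suppose $|h(t)|\le Ce^{C|t|^2}$ for $|\arg t|\le3\pi/8$. For large $x>0$, put
$$G(x)=\sqrt{x/\pi}\int_{\mathbb R}h(t)e^{-xt^2}dt.$$
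Then $G(-z)$ continues from the negative axis to a pair $f$, and
$$f_\pm=h(0)-\frac{h''(0)}{4z}+\frac{h^{(4)}(0)}{32z^2}+O(z^{-3}),\tag{4}$$
$$f_+-f_-\sim4\sqrt{\pi z}\,\sum_\tau\operatorname*{Res}_{t=i\tau}\big[h(t)e^{zt^2}\big].\tag{5}$$
The estimates are uniform over any family with a common $C$ that is locally uniformly bounded off a common discrete set of possible poles.

*Proof of Proposition 3.* We have $\mathbb E\,h(\sqrt qZ)=G(1/(2q))$. A pole of order $n$ at $i\tau$ contributes $\sqrt z\,p(z)e^{-\tau^2z}$ to (5), where $p$ is a non-zero polynomial of degree $n-1$. Apply Lemma 9(b) and Proposition 10. ∎

### 4.3 Jumps of the kernel

Put $x=1/(q-c)$ and $y=1/(q+c)$. Since $U+V$ and $U-V$ are independent,
$$K_\psi=\sqrt{\frac x\pi}\int_{\mathbb R}h_y(t)e^{-xt^2}dt,\qquad h_y(t)=\sqrt{\frac y\pi}\int_{\mathbb R}\psi(v+t)\psi(v-t)e^{-yv^2}dv.\tag{6}$$
For $\psi$ of logistic type, define
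$$\tau_{jk}=\frac{\alpha_j+\alpha_k}2,\qquad v_{jk}=u_0+i\,\frac{\alpha_j-\alpha_k}2,\qquad B_\tau(y)=\sum_{\tau_{jk}=\tau}r_j\bar r_k\,e^{-yv_{jk}^2}.$$
Each sum is finite, because $\alpha_j\to\infty$.

**Lemma 12.** For $\operatorname{Re}y>0$, the function $h_y$ continues meromorphically to $\mathbb C$ and depends holomorphically on $y$. It satisfies the hypotheses of Lemma 11 locally uniformly in $y$. Its poles are simple and lie among the $\pm i\tau_{jk}$. The residue at $i\tau$ is $-i\sqrt{\pi y}\,B_\tau(y)$.

This is proved in Appendix C. By Lemma 11, with $z=-x$, the jump of the kernel is
$$K_+-K_-\sim-4\pi i\sqrt{yz}\,\sum_\tau B_\tau(y)e^{-\tau^2z},\tag{7}$$
locally uniformly in $y$.

*Proof of Theorem 5.* Let $\psi$ be of logistic type. Fix $q$ and put $c=q+1/z$, so that $y=y(z)=1/(2q+1/z)$ stays close to $1/(2q)$. By (7) and Lemma 9(b), the function $f(z)=K_\psi(q,q+1/z)$ belongs to $\mathcal R$, with
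$$\Delta_{\tau^2}f=-4\pi i\sqrt{y(z)z}\;B_\tau(y(z))\,e^{-\tau^2z}.\tag{8}$$
Take $\tau=\alpha_j$. The index $(j,j)$ contributes $|r_j|^2e^{-yu_0^2}$ to $B_\tau$. Every other index in this sum has non-real $v$, so its exponent $v^2$ differs from $u_0^2$. Hence $B_\tau\not\equiv0$.

Since $y(z)$ is non-constant, $\Delta_{\alpha_j^2}f\ne0$ for every $j$, and Proposition 10 applies. The softplus case follows from the sigmoid case by (2). ∎

## 5 Extension to deep kernels and the NTK

Theorem 5 does not settle the deep case by itself. A composition of functions without closed forms can have one, as a function and its inverse show. Lemma 9(c) lets us follow the jumps through the layers. For the four activations below, the leading contributions of all layers have the same sign and cannot cancel.

**Theorem 13.** Let $\psi$ be tanh, the sigmoid, Swish or softplus. For all $L\ge1$, $r>0$, $\sigma_w>0$ and $\sigma_b\ge0$, neither $k^{(L)}(\rho)$ nor $T^{(L)}(\rho)$ has a closed form on any subinterval of $(-1,1)$.

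Appendix E gives the proof. There is no exceptional choice of hyperparameters, so tuning to a fixed point or to criticality does not help.

## 6 Discussion and conclusion

We showed that the kernels of tanh, the sigmoid, Swish and softplus have no closed form at any depth. With one hidden layer, they cannot be assembled from finitely many univariate tables either. Since the results hold for inputs of equal norm, they also rule out closed forms valid for all pairs of inputs.

The closest work in machine learning is that of Sakoda and Takayama (2024). They give a sufficient condition for linear differential equations. We prove the non-existence of all algebraic differential equations for the main activations outside their condition.

In analysis, results of this kind begin with Hölder (1887). Ostrowski (1920) proved an analogue of Theorem 6 for the series $\sum x^nn^{-s}$. The one-dimensional averages in §3.1 are of the type studied by Mordell (1933), and Proposition 3 is a direct application of Écalle's principle. The main new steps here are the jump formula (7), the separation of its terms in two variables, and its propagation through depth.

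The results concern exact finite formulas. They do not limit quadrature, infinite series or approximation. We have not proved Theorem 13 for Mish, or Theorem 6 beyond one hidden layer. Activations whose poles do not lie on one vertical line, such as the tanh approximation of the GELU, are not covered.

## A Proof of Lemma 9

A *series* is a formal sum
$$F(m)=f+\sum_{\omega>0}f_\omega(m)e^{-\omega z}$$
with finitely many terms below any bound. Here $f$ is a pair, called the *base*. Each $f_\omega$ is a polynomial in an indeterminate $m$, with pairs as coefficients, and $f_\omega(0)=0$.

Let $F^A_\pm(m)$ be the function on $S_0$ obtained by keeping the base and the terms with $\omega\le A$, and taking $\pm$ components. Call $F$ a *ladder* if
$$F^A_+(m)-F^A_-(m+1)=O(e^{-A\operatorname{Re}z})\quad\text{for all }A>0\text{ and all integers }m\ge0.\tag{9}$$
The constants and the sector may depend on $A$ and $m$.

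**Ladders form a differential ring.** Sums are immediate. Termwise derivatives in $z$ are handled by Cauchy's estimate on unit discs.

For a product $FG$, apply (9) to both factors with $A+1$ in place of $A$, which absorbs polynomial factors. The difference $F_\pm^{A+1}G_\pm^{A+1}-(FG)^A_\pm$ is a finite sum of terms with exponents above $A$. It is therefore $O(e^{-A\operatorname{Re}z})$, and (9) holds for $FG$.

**A ladder is determined by its base.** It suffices to consider base $0$, in which case $F(0)=0$. Suppose $F(m)=0$ for an integer $m\ge0$. By (9), $F_-^A(m+1)=O(e^{-A\operatorname{Re}z})$ for all $A$. The two consequences of Lemma 8 then give $F(m+1)=0$. So each polynomial $f_\omega$ vanishes at every non-negative integer, and is zero.

Let $\mathcal R$ be the set of bases of ladders, and define
$$\Delta_\omega f=\partial_mf_\omega(0)\,e^{-\omega z}.$$

**Property (a).** Take the coefficient of $m$ in a product of ladders, and in the derivative of a ladder.

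**Property (b).** For $F(m)=f+m\sum c_\omega e^{-\omega z}$, the left side of (9) is $f_+-f_--\sum_{\omega\le A}c_\omega e^{-\omega z}$. So $F$ is a ladder.

**Property (c).** Let $F$ and $W$ be the ladders of $f$ and $w$. After shrinking the sectors, $w_\pm$ maps into any prescribed $S_\pm$. If $g$ is a pair, then so is $g\circ w$, since
$$g_+(w_+)-g_-(w_-)=(g_+-g_-)(w_+)+\big[g_-(w_+)-g_-(w_-)\big]\tag{10}$$
and the bracket is small by the mean value inequality. The bounded functions $e^{-\omega(w_\pm-\lambda z)}$ also form a pair. Substituting $w$ into a term $ge^{-\omega z}$ therefore gives a pair times $e^{-\lambda\omega z}$.

With this termwise substitution, define
$$F\circ W=\sum_{n\ge0}\frac1{n!}\,(\partial_z^nF)(w)\,(W-w)^n.$$
The exponents of $W-w$ are bounded away from zero, so this is a series. Its base is $f\circ w$.

Fix $m$ and $A$, and put $B=(A+1)\max(1,1/\lambda)$. All derivatives of $F^B_\pm(m)$ are moderate on $S_0$, and $W_\pm^B(m)-w_\pm$ is small. Taylor's theorem, to sufficiently high order, gives
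$$F^B_\pm(m)\circ W^B_\pm(m)=(F\circ W)^A_\pm(m)+O(e^{-A\operatorname{Re}z}).$$
Compare the left sides for $(+,m)$ and $(-,m+1)$, splitting the difference as in (10). By (9), the difference is
$$O(e^{-B\lambda\operatorname{Re}z})+O(|z|^Ne^{-B\operatorname{Re}z})=O(e^{-A\operatorname{Re}z}).$$
Thus $F\circ W$ is a ladder. Its coefficient of $m$ gives the formula in (c). ∎

## B Proof of Lemma 11

For $z\in S_\pm$, put $x=e^{\mp i\pi}z$. Choose $\varphi\in[-3\pi/8,3\pi/8]$ with $|\arg x+2\varphi|<3\pi/8$, which is possible because $|\arg x|<\pi+\delta$. Set
$$f_\pm(z)=2\sqrt{x/\pi}\int_0^{e^{i\varphi}\infty}h(t)e^{-xt^2}dt.$$
On this ray, $\operatorname{Re}(xt^2)\ge\cos(3\pi/8)|x||t|^2$, so the integral converges when $R$ is large. By Cauchy's theorem it does not depend on the choice of $\varphi$. Hence $f_\pm$ is holomorphic and equals $G(-z)$ on the negative axis.

Expanding $h$ at $0$ with remainder $O(|t|^6e^{C|t|^2})$ gives (4).

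On $S_0$, take $\varphi=\pm3\pi/8$, and note that $\sqrt x=\mp i\sqrt z$. Substitute $t\to-t$ in $f_-$ and use that $h$ is even. This gives
$$f_+-f_-=-2i\sqrt{z/\pi}\int_{\mathcal V}h(t)e^{zt^2}dt,$$
where $\mathcal V$ comes in to $0$ along $\arg t=5\pi/8$ and leaves along $\arg t=3\pi/8$.

Replace the tip of $\mathcal V$ by a horizontal segment at a height $b$ that avoids the poles. The residue theorem produces the terms of (5) with $\tau<b$. On the new contour, $|t|\ge b$ and $\operatorname{Re}(zt^2)\le-\cos(3\pi/8)|z||t|^2$. Since $\cos(3\pi/8)>1/4$, the remainder is $O(e^{-b^2|z|/4})$.

As $b$ can be arbitrarily large, (5) follows, and $f$ is a pair. The bounds use only $C$ and the size of $h$ on fixed compact sets away from the poles, which gives the uniformity. ∎

## C Proof of Lemma 12

For real $t$, the substitution $u=v+t$ gives $h_y(t)=\sqrt{y/\pi}\,H(t)$, where
$$H(t)=\int_{\mathbb R}g(u)\,du,\qquad g(u)=\psi(u)\psi(u-2t)e^{-y(u-t)^2}.$$

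**Continuation.** Let $\operatorname{Im}t>-\alpha_1/4$. Choose $\eta\in(0,\alpha_1/2)$ so that no point $2t+\bar a_k$ has imaginary part $\eta$. Put
$$H(t)=\int_{\mathbb R+i\eta}g(u)\,du-2\pi i\sum_{k:\ \operatorname{Im}(2t+\bar a_k)>\eta}\bar r_k\,\psi(2t+\bar a_k)\,e^{-y(t+\bar a_k)^2}.\tag{11}$$
The only possible poles of $g$ in the strip $0<\operatorname{Im}u<\alpha_1/2$ are the points $2t+\bar a_k$, and the summands are the residues there. So (11) does not depend on $\eta$.

One value of $\eta$ serves for all nearby $t$, and the integral is then holomorphic in $(t,y)$. For real $t$ the sum is empty and the line can be moved to $\mathbb R$. Thus (11) continues $H$ meromorphically to $\operatorname{Im}t>-\alpha_1/4$. By (6), $H$ is even on $\mathbb R$, so it continues to all of $\mathbb C$.

**Poles.** The poles of (11) come from the finite sum. They occur where $2t+\bar a_k=a_j$, that is, at $t=i\tau_{jk}$. At this point $t+\bar a_k=v_{jk}$, and $\psi(2t+\bar a_k)$ has residue $r_j/2$ in $t$. The residue of $H$ at $i\tau$ is therefore $-\pi iB_\tau(y)$, as required.

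**Growth.** For $\operatorname{Re}t>0$, integrate $g$ along the path that runs from $-\infty$ to $u_0$, then straight to $u_0+2t$, and then horizontally to the right. Along this path, both $u-u_0$ and $u-2t-u_0$ lie in the double sector of half-angle $|\arg t|$ about the real axis. The integral is holomorphic in $t$ and equals $H(t)$ for $t>0$, so it equals $H(t)$ throughout.

Now let $|\arg t|\le3\pi/8$. Both factors $\psi$ are then polynomially bounded on the path. On the middle segment, $|u-t|\le|u_0|+|t|$. On the two rays, $u-t=u_0\pm(t+s)$ with $s\ge0$, and
$$|e^{-y(u-t)^2}|\le\exp\big(-\tfrac12s^2\operatorname{Re}y+C(1+|t|^2)\big).$$
Hence $|H(t)|\le C'e^{C'|t|^2}$, locally uniformly in $y$. ∎

## D Proof of Theorem 6

The change of variables from $(q,c)$ to $(x,y)$ is birational. We may therefore regard $K=K_\psi$ as a function of $x,y>0$.

Suppose a non-zero polynomial $P(x,y,(Y_{ij}))$ vanishes at $Y_{ij}=\partial_x^i\partial_y^jK$, and choose it of least total degree in the $Y_{ij}$. Let $A_{ij}(x,y)$ be $\partial P/\partial Y_{ij}$, evaluated at these derivatives. By minimality, the operator $\mathcal D=\sum A_{ij}\partial_x^i\partial_y^j$ is non-zero. Define $Q$ by
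$$\mathcal D\big(\sqrt{xy}\,e^{\xi x-\eta y}\big)=Q(x,y;\xi,\eta)\,\sqrt{xy}\,e^{\xi x-\eta y}.$$
Then $Q$ is a polynomial in $(\xi,\eta)$. Its coefficients are polynomials in $x^{\pm1}$, $y^{\pm1}$ and the derivatives of $K$. Its top-degree part is the principal symbol of $\mathcal D$ at $(\xi,-\eta)$, so $Q\not\equiv0$. We derive a contradiction in three steps.

**Step 1: separating the values of $\tau$.** Fix $y>0$. By Lemma 12 and Cauchy's estimates in $y$, Lemma 11 applies to every $\partial_y^jh_y$. So each $\partial_x^i\partial_y^jK$, as a function of $z=-x$, lies in $\mathcal R$. Its image under $\Delta_{\tau^2}$ is the same derivative of the $\tau$-term of (7).

Applying $\Delta_{\tau^2}$ to the relation $P=0$ shows that $\mathcal D$ annihilates this term. Restricting the $+$ component to the negative $z$-axis gives
$$\sum_{\tau_{jk}=\tau}r_j\bar r_k\,Q(x,y;\tau^2,v_{jk}^2)\,e^{-yv_{jk}^2}=0\tag{12}$$
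for large $x$. By analyticity in $x$, it holds for all $x,y>0$.

**Step 2: separating the values of $v^2$.** Fix $a>0$ and put $x=ay$. By (6), every derivative of $K$ at $(ay,y)$ is a linear combination of powers of $y$ times integrals
$$\iint t^{2i}v^{2j}\,\psi(v+t)\psi(v-t)\,e^{-y(at^2+v^2)}\,dt\,dv.$$
Choose $\theta\in(0,\pi/4)$ so that $\psi$ is holomorphic and polynomially bounded on $|\arg(\pm u)|\le\theta$. Pass to polar coordinates and rotate the radial variable by angles up to $\theta$. This continues the integrals to moderate functions on $|\arg y|<\pi/2+\theta$, $|y|>1$.

Group the terms of (12) by the value $\eta=v_{jk}^2$. We obtain a finite identity $\sum_\eta g_\eta(y)e^{-\eta y}=0$ on this sector, with moderate $g_\eta$. Choose $\varphi$ with $|\varphi-\pi/2|<\theta$ such that the numbers $\operatorname{Re}(\eta e^{i\varphi})$ are distinct.

Suppose some $g_\eta$ is non-zero, and take the one for which $\operatorname{Re}(\eta e^{i\varphi})$ is least. Then $g_\eta(e^{i\varphi}z)$ is moderate on $S_-$ and small, contrary to Lemma 8. So every $g_\eta$ vanishes.

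Since $a$ was arbitrary, for all $j,k$ and all $x,y>0$ we have
$$\beta_{jk}\,Q(x,y;\tau_{jk}^2,v_{jk}^2)=0.$$
Here $\beta_{jk}$ is the sum of $r_{j'}\bar r_{k'}$ over the indices $(j',k')$ that have the same $\tau$ and $v^2$ as $(j,k)$.

**Step 3: there are too many zeros.** If $u_0\ne0$, then $\tau_{jk}$ and $v_{jk}^2$ determine $(j,k)$, so $\beta_{jk}=r_j\bar r_k\ne0$. If $u_0=0$, they determine $(j,k)$ up to order, so $\beta_{jk}$ is $2\operatorname{Re}(r_j\bar r_k)$ or $|r_j|^2$.

Choose an infinite set $J$ of indices whose residues have arguments in a common arc of length less than $\pi/2$. In both cases, $\beta_{jk}\ne0$ for all $j,k\in J$. For fixed $x,y$, the polynomial
$$(\alpha,\alpha')\mapsto Q\Big(x,y;\big(\tfrac{\alpha+\alpha'}2\big)^2,\big(u_0+i\tfrac{\alpha-\alpha'}2\big)^2\Big)$$
thus vanishes on a product of two infinite sets, and hence everywhere. Its last two arguments range over all of $\mathbb C^2$. So $Q\equiv0$, a contradiction. ∎

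## E Proof of Theorem 13

### E.1 One layer

Fix $q>0$, and for large negative $z$ put
$$\Phi(z)=\sigma_w^2\big[K_\psi(q,q+1/z)-K_\psi(q,q)\big],\qquad \Psi(z)=-z^2\Phi'(z)=\sigma_w^2K_{\psi'}(q,q+1/z).$$
We claim that $\Phi\in\mathcal R$ and that
$$\Phi_\pm=\chi z^{-1}+\tilde\chi z^{-2}+O(z^{-3})\quad\text{on }S_\pm,\qquad \chi>0,\ \tilde\chi\in\mathbb R,\tag{13}$$
$$\Delta_\omega\Phi=-iz^\gamma e^{-\omega z}\big(b_\omega+O(1/z)\big)\quad\text{on }S_0.\tag{14}$$
Here $b_\omega\ge0$ for all $\omega$, and $b_\omega>0$ for infinitely many $\omega$. The number $\gamma$ depends only on $\psi$.

**Tanh, sigmoid and Swish.** Membership in $\mathcal R$ was shown in §4.3. The coefficients in (4) for $h_y$ are holomorphic in $y$ and real for $y>0$. Substituting $y=y(z)$ gives an expansion in $1/z$ with real coefficients. Letting $c\uparrow q$ and using (2) gives (13), with $\chi=\sigma_w^2\mathbb E[\psi'(\sqrt qZ)^2]>0$.

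For these three activations, $r_j\bar r_k>0$ and $v_{jk}^2$ is real. Hence $B_\tau(1/(2q))>0$ for every $\tau=\tau_{jk}$. Equation (8) now gives (14) with $\gamma=1/2$.

**Softplus.** Here $\Psi$ is a multiple of the sigmoid kernel. It is therefore a pair, with an expansion in $1/z$ that has real coefficients and a positive constant term. Its jump is $\sum c_\omega e^{-\omega z}$, with seamless coefficients $c_\omega=-iz^{1/2}(b_\omega+O(1/z))$ and $b_\omega>0$.

The formula $\Phi_\pm(z)=\int_z^\infty\zeta^{-2}\Psi_\pm(\zeta)\,d\zeta$, with a radial path, continues $\Phi$ and gives (13). On $S_0$ the path may be taken horizontal, so
$$\Phi_+-\Phi_-\sim\sum_\omega\tilde c_\omega e^{-\omega z},\qquad \tilde c_\omega(z)=\int_0^\infty(z+s)^{-2}c_\omega(z+s)e^{-\omega s}ds.$$
Turning the path of $s$ to the direction $\pm\pi/4$ continues $\tilde c_\omega$ to a moderate function on $S_\pm$. So $\tilde c_\omega$ is seamless, and Lemma 9(b) applies. On $S_0$ we have $\tilde c_\omega=-iz^{-3/2}(b_\omega/\omega+O(1/z))$. This gives (14) with $\gamma=-3/2$ and $b_\omega/\omega$ in place of $b_\omega$.

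In all four cases, (13), (14), Lemma 9(a) and Cauchy's estimates give
$$\Psi=\chi+O(1/z),\qquad \Psi'=O(z^{-2}),\qquad \Delta_\omega\Psi=-iz^{\gamma+2}e^{-\omega z}\big(\omega b_\omega+O(1/z)\big).\tag{15}$$

### E.2 All layers

Let $\Phi_l,\Psi_l,\chi_l,b_{l,\omega}$ denote these objects for $q=q_l$. Use the variable
$$z=\frac1{k^{(0)}-q_0}=\frac1{\sigma_w^2r^2(\rho-1)},$$
and put $w_l=1/(k^{(l)}-q_l)$. Then $w_0=z$, and (3) becomes
$$k^{(l+1)}=q_{l+1}+\Phi_l(w_l),\qquad w_{l+1}=(1/\Phi_l)\circ w_l,\qquad T^{(l+1)}=k^{(l+1)}+\Psi_l(w_l)\,T^{(l)}.$$

We have $1/\Phi_l\in\mathcal R$. To see this, apply Lemma 9(c) with outer function $1/z$ and inner function $z^2\Phi_l=\chi_lz+O(1)$, and multiply by $z^2$. By induction, using (13) and Lemma 9(c),
$$w_l\in\mathcal R,\qquad w_l=\lambda_lz+\beta_l+O(1/z),\qquad \lambda_l>0,\ \beta_l\in\mathbb R.$$
Hence $k^{(l)}$ and $T^{(l)}$ lie in $\mathcal R$, and their components agree with the true kernels on the negative axis. As $z\to\infty$, $T^{(l)}$ tends to the positive number $t_l$ given by $t_0=q_0$ and $t_{l+1}=q_{l+1}+\chi_lt_l$.

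Fix $\omega>0$. Since $\Delta_\omega w_l=-w_l^2\Delta_\omega k^{(l)}$, Lemma 9 gives
$$\Delta_\omega k^{(l+1)}=\Psi_l(w_l)\,\Delta_\omega k^{(l)}+(\Delta_{\omega/\lambda_l}\Phi_l)(w_l),$$
$$\Delta_\omega T^{(l+1)}=\Delta_\omega k^{(l+1)}+\Psi_l(w_l)\,\Delta_\omega T^{(l)}+T^{(l)}\Big[(\Delta_{\omega/\lambda_l}\Psi_l)(w_l)-w_l^2\Psi_l'(w_l)\,\Delta_\omega k^{(l)}\Big].$$
Take $+$ components and let $z\to+\infty$. Put
$$p_l=\lambda_l^\gamma\,e^{-\omega\beta_l/\lambda_l}\,b_{l,\omega/\lambda_l}\ge0.$$
By (14), (15) and induction, the limits
$$\kappa_l=\lim iz^{-\gamma}e^{\omega z}\Delta_\omega k^{(l)},\qquad \nu_l=\lim iz^{-\gamma-2}e^{\omega z}\Delta_\omega T^{(l)}$$
exist. They satisfy $\kappa_0=\nu_0=0$ and
$$\kappa_{l+1}=\chi_l\kappa_l+p_l,\qquad \nu_{l+1}=\chi_l\nu_l+\omega\lambda_lt_l\,p_l.$$
The terms containing $\Delta_\omega k^{(l)}$ or $\Delta_\omega k^{(l+1)}$ do not contribute to $\nu_{l+1}$, because they are smaller by a factor $O(z^{-2})$.

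Every term in these recursions is non-negative, and $p_0=b_{0,\omega}$. So $\kappa_L>0$ and $\nu_L>0$ for each of the infinitely many $\omega$ with $b_{0,\omega}>0$.

By Proposition 10, neither $k^{(L)}$ nor $T^{(L)}$ is DA in $z$. Since $z$ and $\rho$ are rational functions of each other, and both kernels are analytic on $(-1,1)$, neither is DA in $\rho$ on any subinterval. ∎
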